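Claude

*Autonomous unpublished manuscript*

UDC 517.98 : 519.85

*MATHEMATICS*

# ON EXACT CONDITIONS FOR THE CONVERGENCE OF GENERALIZED MINIMIZING SEQUENCES OF QUASICONVEX FUNCTIONALS

**1°.** Let $E\ne\{0\}$ be a real Banach space and $f:E\to\mathbb R\cup\{+\infty\}$ a lower semicontinuous (l.s.c.) functional with nonempty domain $D=\{f<+\infty\}$. A closed set $Q$ that meets $D$ is called **admissible**. Following Levitin and Polyak ($^1$), we call $x^n\in E$ a **generalized minimizing sequence** (g.m.s.) if

$$\rho(x^n,Q)\to0,\qquad f(x^n)\to f^*=\inf_Q f,$$

where $\rho$ denotes distance. We say that $f$ is **well posed** on $Q$ if every g.m.s. converges in norm. In that case $f^*$ is finite and the limit is the only minimum point. If convergence persists when the second condition is weakened to $\limsup f(x^n)\le f^*$, then $f$ is **strongly well posed** on $Q$ ($^2$).

The functional is **quasiconvex** if all sets $\{f\le\lambda\}$ are convex; it is then weakly l.s.c. It is **uniformly quasiconvex** ($^3$) if

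$$f\Big(\frac{x+y}2\Big)\le\max\{f(x),f(y)\}-\delta(\|x-y\|),\qquad x,y\in D,\ x\ne y,\tag{1}$$

with a positive nondecreasing function $\delta$.

By Theorem 1 of ($^1$), a uniformly quasiconvex l.s.c. functional on a reflexive space is well posed on a closed convex set $Q$, provided $f^*>-\infty$ and either $Q$ or all level sets are bounded. Below we determine, in an arbitrary Banach space, exactly which quasiconvex l.s.c. functionals are well posed on all convex admissible sets (Theorem 1). We then give up the convexity of $Q$. For continuous $f$, the other hypotheses of ($^1$) give well-posedness on a residual set of translates of $Q$ (Theorem 3, Corollary 3). Finally, finite quasiconvex l.s.c. functionals that are well posed on *all* nonempty closed sets exist precisely in separable reflexive spaces (Theorem 4).

For $x\in D$ put $L(x)=\{y:f(y)\le f(x)\}$, and consider the following conditions:

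(S) $f(z)<\max\{f(x),f(y)\}$ whenever $x,y\in D$ are distinct and $z$ lies in the open segment $(x,y)$;

(W) for each $x\in D$, the intersection of $L(x)$ with every closed ball is weakly compact;

(K) if $x^n\to x\in D$ weakly and $f(x^n)\to f(x)$, then $\|x^n-x\|\to0$.

**Theorem 1.** *A quasiconvex l.s.c. functional $f$ is well posed on every bounded convex admissible set if and only if it satisfies* (S), (W), (K). *It is well posed on every convex admissible set if and only if, in addition, $D$ contains no ray along which $f$ strictly decreases.*

*More precisely, under* (S), (W), (K) *the following alternative holds for each convex admissible $Q$. Either $f$ is strongly well posed on $Q$, or there is $d\ne0$ such that, for every $x\in Q\cap D$, the ray $x+td$, $t\ge0$, lies in $Q$ and $f$ strictly decreases along it.*

**Corollary 1.** *In any Banach space, a uniformly quasiconvex l.s.c. functional is strongly well posed on every convex admissible set on which it is bounded below. On bounded sets it is always bounded below.*

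**Corollary 2.** *If a finite quasiconvex l.s.c. functional is well posed on all bounded convex admissible sets, then $E$ is reflexive.*

**Remark 1.** For $f(x)=\|x\|$, the three conditions describe the spaces of Fan and Glicksberg ($^4$). Convex functionals that are well posed on all closed convex sets were studied in ($^5$). Existence of minima of strongly quasiconvex functionals in reflexive spaces was proved in ($^6$). The closest work is that of Borwein and Lewis ($^7$), who derive norm convergence from strict convexity, weak compactness of level sets and (K). Our proof of sufficiency starts from the same argument.

What is new is the necessity of the conditions, with no continuity and no interior points of level sets, and the treatment of unbounded level sets. The latter do occur: $\max\{-x,\arctan x\}$ is well posed on every closed interval of $\mathbb R$, bounded or not.

**Remark 2.** If $D$ is convex and $f$ is continuous on each segment in $D$, then quasiconvexity need not be assumed in Theorem 1.

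Condition (W) is forced by the mere existence of solutions.

**Theorem 2.** *Let $f$ be quasiconvex, l.s.c. and not constant on $D$, and let $f(z)<f(y)$ whenever $f(x)<f(y)<+\infty$ and $z\in(x,y)$. If $f$ attains its minimum on every bounded convex admissible set, then* (W) *holds.*

In the known theorems of James type for level sets ($^8$), the functional is perturbed by linear terms. Here it stays fixed and the constraint varies.

**Theorem 3.** *Let $f$ be finite and continuous and satisfy* (S), (W), (K). *The following are equivalent:*

a) *$\rho(x^n,\{f\le\lambda\})\to0$ for every bounded sequence with $f(x^n)\to\lambda\in\mathbb R$;*

b) *for every nonempty bounded closed $Q$, the points $a\in E$ such that $f$ is strongly well posed on $Q+a$ form a dense $G_\delta$ set;*

c) *for every such $Q$, the minimum of $f$ on $Q+a$ is attained for a dense set of $a$.*

*If all the sets $L(x)$ are bounded, then* a) *implies the conclusion of* b) *for unbounded closed $Q$ as well.*

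**Corollary 3.** *Let $f$ be finite, continuous and uniformly quasiconvex, let $Q\ne\emptyset$ be closed, and let either $Q$ or all level sets of $f$ be bounded. Then $f$ is strongly well posed on $Q+a$ for all $a$ in a dense $G_\delta$ set.*

For norms, assertion b) goes back to Stechkin and Lau ($^9$); for Minkowski functionals see ($^{10}$). Theorem 3 requires neither homogeneity nor convexity of $f$. Theorems 1–3 are proved in 4° and 5°.

**2°.** We give two applications to the control system

$$dx/dt=A(t)x+b(t)u,\qquad x(0)=x^0,\qquad 0\le t\le T,$$

with $x(t)\in\mathbb R^m$, continuous coefficients and a scalar control $u$.

**2.1.** On $L_1(0,T)$ put $J(u)=1+\int_0^T(u\ln u-u+1)\,dt$ for $u\ge0$, and $J(u)=+\infty$ otherwise. This functional is strictly convex, has weakly compact level sets and satisfies (K) ($^7$). Let $\Phi$ be a finite concave function that is bounded above. Consider the cost per unit of yield

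$$f(u)=J(u)/\Phi(x(T)),$$

with $f(u)=+\infty$ when $\Phi(x(T))\le0$, and suppose that $D\ne\emptyset$.

For $\lambda>0$ the set $\{f\le\lambda\}=\{J-\lambda\Phi(x(T))\le0\}$ is convex and weakly compact. Strict convexity of $J$ gives (S). Weak continuity of $u\mapsto x(T)$ transfers (K) from $J$ to $f$. By Theorem 1, on any convex admissible set of controls every g.m.s. converges in $L_1$.

**2.2.** On $L_2(0,T)$ let

$$f(u)=\max_{1\le i\le k}\theta_i\Big(\int_0^Tu^2\,dt+\Phi_i(x(T))\Big),$$

where the $\Phi_i\ge0$ are finite and convex, and the functions $\theta_i(s)-s$ are continuous and nondecreasing. Then $f$ need not be convex, but it has bounded level sets and satisfies (1) with $\delta(\tau)=\tau^2/4$.

Let $M(t)\subset\mathbb R$ be arbitrary closed sets, for instance finite ones, that have a selection in $L_2$. By Corollary 3, for a residual set of $a\in L_2$ the problem with the constraint $u(t)-a(t)\in M(t)$ a.e. has a unique solution, and every g.m.s. converges to it.

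**3°.** No finite continuous functional is well posed on all nonempty closed sets. Indeed, two-point sets would force it to be injective, so it would be strictly monotone on a line and have no minimum there. Variational principles restore well-posedness by a perturbation that depends on $Q$ ($^{11}$). It turns out that among quasiconvex l.s.c. functionals a single small perturbation can serve all $Q$.

**Theorem 4.** *A finite quasiconvex l.s.c. functional $g$ that is well posed on every nonempty closed subset of $E$ exists if and only if $E$ is separable and reflexive.*

*In such a space, let $f$ be finite, quasiconvex and uniformly continuous on bounded sets, with bounded level sets. Then for each $\varepsilon>0$ one can choose $g$ so that $|g-f|\le2\varepsilon$ on $E$.*

**Proof.** Suppose that $g$ exists. By Corollary 2, $E$ is reflexive. If $E$ were not separable, it would contain an uncountable set whose mutual distances are bounded away from zero. All subsets of this set are closed, so $g$ would map it injectively onto a well-ordered subset of $\mathbb R$. Such subsets are countable, a contradiction.

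Now let $E$ be separable and reflexive, and let $f$ be as stated (for example, $f(x)=\|x\|$).

**3.1.** By a theorem of Odell and Schlumprecht ($^{12}$), there is an equivalent norm $|\cdot|_1$ in which every bounded sequence with $\lim_k\lim_m|y^k+y^m|_1=2\lim_k|y^k|_1$ converges. By Kadec's theorem (see ($^{11}$)), there is an equivalent locally uniformly convex norm $|\cdot|_2$. Put

$$N(x)=|x|_1^2+|x|_2^2,\qquad \Delta(x,y)=\tfrac12N(x)+\tfrac12N(y)-N\Big(\frac{x+y}2\Big).$$

The $i$-th norm contributes at least $\frac14(|x|_i-|y|_i)^2$ to $\Delta$. The function $\Delta$ is Lipschitz on bounded sets. By local uniform convexity, $\Delta(x^m,y)\to0$ implies $x^m\to y$.

Let $A$ be a bounded closed convex set, and let $u$ be a bounded functional on $A$ such that $u-\kappa N$ is convex and l.s.c. for some $\kappa>0$. We call $P=\{x\in A:u(x)>0\}$ the **layer** $(A,u)$. Its **top** is $A$, and its **bottom** is the closed convex set $A\setminus P$. Empty layers are always discarded.

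**Lemma 1.** *For each $\gamma>0$, a layer $P$ can be partitioned into a countable well-ordered family of layers $P'$ with two properties. The bottom of $P'$ is the union of the bottom of $P$ and the layers preceding $P'$. For each $P'$ there is $y\in P$ with $\Delta(x,y)\le\gamma$ for all $x\in P'$.*

**Proof.** Choose $\kappa>0$ so that $u-2\kappa N$ is convex, and put $\eta=\kappa\gamma/2$. First cut $P$ into the finitely many layers $(\{u\le(j+1)\eta\},\,u-j\eta)$, $j\ge0$. It suffices to treat each of them, so we may assume that $u\le\eta$ on $A$.

Take a dense sequence $y^n$ in $P$ and put $F_n=\{z\in P:\|z-y^n\|\le r\}$. Here $r>0$ is so small that $|\Delta(x,z)-\Delta(x,y^n)|\le\gamma/2$ for $x\in A$ and $z\in F_n$. The sets $F_n$ cover $P$.

Let $w=u-\kappa N$. Let $w_n$ be the supremum on $A$ of the family $\mathcal L_n$ of continuous affine functionals $l$ such that

$$l\le w\ \text{ on }A,\qquad l\le w-\eta\ \text{ on }F_1\cup\dots\cup F_n.$$

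Since $w$ is the supremum of its continuous affine minorants, we have $w=w_0\ge w_1\ge\dots\ge w-\eta$, and $w_n=w-\eta$ on $F_n$. Hence the closed convex sets $A_n=\{x\in A:w_n(x)+\kappa N(x)\le0\}$ increase from $A_0=A\setminus P$, and their union is $A$. The differences $A_n\setminus A_{n-1}$ are the layers $(A_n,\,w_{n-1}+\kappa N)$, and they have the first property.

Let $x\in A_n\setminus A_{n-1}$. Then $w_{n-1}(x)>w_n(x)$, so some $l\in\mathcal L_{n-1}$ satisfies $l(x)>w_n(x)\ge w(x)-\eta$. This $l$ is not in $\mathcal L_n$, so $l(z)>w(z)-\eta$ for some $z\in F_n$. Since $w-\kappa N$ is convex,

$$w\Big(\frac{x+z}2\Big)\ge l\Big(\frac{x+z}2\Big)>\frac{w(x)+w(z)}2-\eta\ge w\Big(\frac{x+z}2\Big)+\kappa\Delta(x,z)-\eta.$$

Thus $\Delta(x,z)<\gamma/2$, and $\Delta(x,y^n)\le\gamma$. The lemma is proved.

**3.2.** The minimum of $f$ on $E$ is attained, and we may take it to be $0$. Put $C_j=\{f\le j\varepsilon\}$ for $j\ge0$. By uniform continuity, there is $r_j>0$ such that $\rho(x,C_j)\le r_j$ implies $x\in C_{j+1}$. Choose $\kappa_j>0$ with $\kappa_jN\le r_j$ on $C_j$, and set

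$$u_j=\rho(\cdot,C_j)+\kappa_jN-r_j,\qquad B_j=\{u_j\le0\}.$$

Then $C_j\subset B_j\subset C_{j+1}$. The layers $(B_0,N+1)$ and $(B_j,u_{j-1})$, $j\ge1$, partition $E$; we give them rank $0$. On the $j$-th of them, $|f-j\varepsilon|\le\varepsilon$.

The layers of rank $k\ge1$ are obtained by applying Lemma 1 with $\gamma=1/k$ to every layer of rank $k-1$. Ordered lexicographically, they form a well-ordered partition of $E$, and the bottom of each is the union of its predecessors.

We claim that $\operatorname{diam}P_k\to0$ for every chain $P_0\supset P_1\supset\cdots$ of layers of ranks $0,1,\dots$. Take $y^k\in P_{k-1}$ with $\Delta(\cdot,y^k)\le1/k$ on $P_k$. Then $\Delta(y^k,y^m)\le1/k$ for $m>k$. Consequently $|y^k|_1$ has a limit $s$, and $|y^k+y^m|_1\to2s$ as $k,m\to\infty$. A subsequence for which the inner limits exist therefore converges to some $y$.

For any $x^m\in P_m$ we have $\limsup_m\Delta(x^m,y^k)\le1/k$. Letting $k\to\infty$ along the subsequence gives $\Delta(x^m,y)\to0$. Hence $x^m\to y$, and the claim follows.

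**3.3.** We now code the layers by nested closed intervals, in the manner of a Lusin scheme. To the $j$-th layer of rank $0$ assign $[j\varepsilon,(j+\frac12)\varepsilon]$. Suppose that $I(P)$ is defined. Number the layers of the next rank inside $P$ arbitrarily as $P^1,P^2,\dots$, and let $s_i$ be the sum of $2^{-j}$ over all $P^j$ preceding $P^i$. The intervals $(s_i,s_i+2^{-i})\subset[0,1]$ are disjoint and ordered like the layers. Let $I(P^i)$ be the image of the closed middle third of the $i$-th interval under the increasing affine map of $[0,1]$ onto $I(P)$.

The intervals of a given rank are then ordered like the layers, and each lies at a positive distance from the union of the others.

Let $g_k(x)$ be the left endpoint of the interval of the layer of rank $k$ that contains $x$, and put $g=\sup_kg_k$. Then $g(P)\subset I(P)$ for every layer $P$, so $|g-f|\le2\varepsilon$. The set $\{g_k\le\lambda\}$ is the bottom of the first layer of rank $k$ on which $g_k>\lambda$. Hence each $g_k$, and with them $g$, is quasiconvex and l.s.c.

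Let $Q\ne\emptyset$ be closed, and let $P_k$ be the first layer of rank $k$ that meets $Q$. These layers form a chain. The set $Q\cap P_k$ is closed, since it is the intersection of $Q$ with the top of $P_k$. By 3.2, these sets have a common point $x^*$. It minimizes every $g_k$ on $Q$, and hence also $g$.

If $g(x^n)\to g(x^*)$, the separation of the intervals shows that, for each $k$, eventually $x^n\in P_k$. Therefore $x^n\to x^*$. Theorem 4 is proved.

**4°.** We turn to the assertions about convex constraints.

**4.1. Proof of Theorem 2.** Redefining $f$ as $+\infty$ outside an arbitrarily large closed ball, we may assume that $D$ is bounded. We must show that $C=L(x)$ is weakly compact for each $x\in D$.

First suppose that $f$ takes a finite value greater than $f(x)$. After a translation, it does so at $0$. Assume that $C$ is not weakly compact. Its weak\* closure $\overline C$ in $E^{**}$ then contains a point $\xi_0\notin E$, and does not contain $0$. Replace $\xi_0$ by its smallest positive multiple that lies in $\overline C$.

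Put $s(c)=\inf_{z\in C}(c,z)$ for $c\in E^*$, and let $0<\varepsilon<1$. Separating $(1-\varepsilon^2)\xi_0$ from $\overline C$, we find $c_0\in E^*$ with

$$(1-\varepsilon^2)(\xi_0,c_0)<s(c_0)\le(\xi_0,c_0).$$

Thus $(\xi_0,c_0)>0$, and we normalize it to be $1$. Then $-\xi_0$ is an $\varepsilon^2$-subgradient of the continuous convex function $-s$ at $c_0$. By the Brøndsted–Rockafellar theorem ($^{13}$), there is a true subgradient $-\xi$ at some point $c$, with $\|c-c_0\|\le\varepsilon$ and $\|\xi-\xi_0\|\le\varepsilon$. This means that $\xi\in\overline C$ and $(\xi,c)=s(c)$. For small $\varepsilon$ we have

$$\xi\notin E,\qquad s(c)\ge1-\varepsilon^2-\varepsilon\sup_{z\in C}\|z\|>0.$$

The open half-space $H=\{y:(c,y)<s(c)\}$ contains $0$ and misses $C$. Hence $\mu=\inf_Hf$ is finite and $\mu\ge f(x)$. This infimum is not attained, because moving $y\in H\cap D$ slightly toward $x$ lowers $f$.

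Let $G_k=\{y\in H:f(y)\le\mu+1/k\}$. Take $y\in G_k$, $0<t<1$, and a net $z^\alpha\in C$ that converges weak\* to $\xi$. Then eventually $ty+(1-t)z^\alpha\in G_k$. Letting $t\to0$, we see that $\xi$ lies in the weak\* closure of every $G_k$.

We now use a construction of James ($^{14}$). Fix $0<\theta<\rho(\xi,E)$. The norm of $\xi$ on the annihilator of a finite-dimensional subspace $Y\subset E$ equals $\rho(\xi,Y)>\theta$. We can therefore choose alternately $c_k\in E^*$ with $\|c_k\|\le1$ and $y^k\in G_k$ such that

$$(\xi,c_k)>\theta,\qquad(c_k,y^j)=0\ \ (j<k),\qquad(c_k,y^j)>\theta\ \ (j\ge k).$$

Let $Q$ be the closed convex hull of the $y^k$, and let convex combinations $\sum_jt_{mj}y^j$ converge to $z\in Q$. Then

$$\limsup_m\sum_{j\ge k}t_{mj}\le(c_k,z)/\theta.$$

The right side tends to $0$ as $k\to\infty$, since $z$ lies in the closed span of the $y^j$. So a subsequence of the coefficient vectors converges in $\ell_1$, and $z=\sum t_jy^j$ with $t_j\ge0$ and $\sum t_j=1$. Hence $z\in H$. Thus $Q\subset H$ and $\inf_Qf=\mu$ is not attained, a contradiction.

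It remains to treat the case $f(x)=\max_Df$, in which $C=D$. Take $p$ with $f(p)<f(x)$. The closed convex set $D'=(p+D)/2$ lies in $\{f<f(x)\}$, which by the first case is a countable union of weakly compact sets. By Baire's theorem, one of them contains a nonempty relatively open part of $D'$, and hence a homothetic copy of $D$. So $D$ is weakly compact. The theorem is proved.

**4.2.** A level set need not have a supporting hyperplane at a given point. The following lemma takes the place of such a hyperplane.

**Lemma 2.** *Let $0$ be an extreme point of a closed convex set $C$, and let $x^n\to0$ weakly. Then there is a weakly compact convex set $Q$ such that $Q\cap C=\{0\}$ and $\rho(x^{n_k},Q)\to0$ for some subsequence.*

**Proof.** The convex cone $K=\bigcup_{t\ge0}tC$ contains no line. We construct increasing indices $n_k$, points $y^k$ and functionals $c_k\in E^*$ such that:

1) $\|y^k-x^{n_k}\|\le1/k$, and $|(c_j,y^k)|\le1$ for $j<k$;

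2) the convex hull of $y^1,\dots,y^k$ misses $K$;

3) $c_k\ge2+\sup_Cc_k$ on $Z_k=\{\sum_{j\le k}t_jy^j:\ t_j\ge0,\ 1/k\le\sum t_j\le1\}$.

At step $k$ consider the convex cone

$$T=K-\Big\{\sum_{j<k}t_jy^j:t_j\ge0\Big\}.$$

It differs from $E$: for $k=1$ it equals $K$, and for $k>1$ it omits $y^1$ by 2).

We have $\rho(x^n,E\setminus T)\to0$. This is trivial if $T$ has empty interior. Otherwise $T\subset\{c\le0\}$ for some $c\in E^*$ of norm one, and the distance is at most $|(c,x^n)|$.

Since $x^n\to0$ weakly, we can therefore satisfy 1) with some $y^k\notin T$. This gives 2). The compact convex set $Z_k$ then misses $C$, and separation gives 3).

Put $Q=\{\sum t_jy^j:t_j\ge0,\ \sum t_j\le1\}$. Since $y^j\to0$ weakly, $Q$ is the image of a weak\* compact convex subset of $\ell_1$ under a weak\*-to-weak continuous linear map. If some $t_j>0$, choose $k$ with $\sum_{j\le k}t_j\ge1/k$. By 1) and 3),

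$$\Big(c_k,\sum_jt_jy^j\Big)\ge1+\sup_Cc_k.$$

Thus $Q\cap C=\{0\}$. As $y^k\in Q$, the lemma is proved.

**4.3. Necessity in Theorem 1.** Let $f$ be well posed on all bounded convex admissible sets. If (S) failed, we would have $f(z)=\max\{f(x),f(y)\}$ for some $z\in(x,y)$. The convex set $\{f<f(z)\}$ misses one of the segments $[x,z]$, $[z,y]$. On that segment $f$ is constant, contrary to uniqueness of the minimum.

Condition (W) now follows from Theorem 2, unless $f$ is constant on $D$. In that case $D$ is a single point.

Let $x^n\to x\in D$ weakly and $f(x^n)\to f(x)$. By (S), $x$ is an extreme point of $L(x)$. After a translation, Lemma 2 gives a bounded convex admissible $Q$ with $Q\cap L(x)=\{x\}$ and $\rho(x^{n_k},Q)\to0$. Then $\inf_Qf=f(x)$, so $x^{n_k}$ is a g.m.s. and converges in norm to $x$. The same applies to every subsequence of $x^n$, which proves (K).

A ray in $D$ along which $f$ strictly decreases is a convex admissible set with no minimum point. So the additional condition is also necessary.

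In the setting of Remark 2, suppose that $f(z)>\lambda>\max\{f(x),f(y)\}$ for some $z\in(x,y)$. Take the component of $[x,y]\cap\{f>\lambda\}$ that contains $z$. Both of its endpoints minimize $f$ on its closure. Thus well-posedness itself implies quasiconvexity, as does (S).

**4.4. Sufficiency in Theorem 1.** It is enough to prove the alternative.

Suppose first that the minimum on $Q$ is attained at a point $p$, which is unique by (S). If $f$ is not strongly well posed on $Q$, there is a sequence with

$$\rho(x^n,Q)\to0,\qquad\limsup f(x^n)\le f(p),\qquad\|x^n-p\|\ge\varepsilon>0.$$

Replace $x^n$ by the point of $[p,x^n]$ at distance $\varepsilon$ from $p$. This preserves all three properties. For large $n$ the $x^n$ lie in one set $L(x)$: take $x\in D$ with $f(x)>f(p)$ if there is one, and $x=p$ otherwise.

By (W) and the Eberlein–Šmulian theorem, a subsequence converges weakly. Its limit lies in $Q\cap L(p)=\{p\}$. Along this subsequence $f(x^n)\to f(p)$, by weak lower semicontinuity. This contradicts (K).

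Suppose now that the minimum is not attained, and take $x^n\in Q$ with $f(x^n)\to f^*$. For each $x\in Q\cap D$, eventually $x^n\in L(x)$. By (W), $\|x^n\|\to\infty$, since a weak cluster point would be a minimum point. Hence, for $t>0$ and large $n$,

$$z^n=x+t\,\frac{x^n-x}{\|x^n\|}\in Q\cap L(x).$$

Applying (W) for one choice of $x$ and $t$, we may assume that $x^n/\|x^n\|\to d$ weakly. If $d=0$, then $z^n\to x$ weakly, $f(z^n)\to f(x)$ and $\|z^n-x\|\to t$, contrary to (K).

So $d\ne0$, and $x+td\in Q\cap L(x)$ for all $x\in Q\cap D$ and $t>0$. Thus $f$ is nonincreasing on each of these rays, and by (S) it is strictly decreasing. Theorem 1 is proved.

**4.5. Proof of Corollaries 1 and 2.** Under (1), the level sets are closed and midpoint convex, hence convex. Condition (S) holds because every point of $(x,y)$ is the midpoint of a subsegment. Condition (K) follows from (1) and weak lower semicontinuity, applied to $(x^n+x)/2$.

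For (W), let $x\in D$ and take a closed ball $B$ centered at $x$ on which $f$ is bounded below. By (1), every minimizing sequence in a convex admissible subset of $B$ is Cauchy, so the minimum on that subset is attained. Apply Theorem 2 to $f$ redefined as $+\infty$ outside $B$; the case where $D\cap B$ is a single point is trivial. We obtain that $L(x)\cap B$ is weakly compact. A homothety with center $x$ maps any bounded part of $L(x)$ into this set, which gives (W).

By Theorem 1, $f$ attains its minimum on every closed ball that meets $D$, so it is bounded below on bounded sets. On a ray along which $f$ decreases, (1) gives $f(x+(k+1)d)\le f(x+kd)-\delta(2\|d\|)$. So the second case of the alternative cannot occur when $f^*>-\infty$. This proves Corollary 1.

If $f$ is finite, then $E$ is a countable union of sets $L(x)$. By Baire's theorem, one of them contains a closed ball. Under (W) this ball is weakly compact, which proves Corollary 2.

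**5°.** We now prove Theorem 3. By 4.5, $E$ is reflexive. We shall use the following fact (($^{15}$), Corollary 2.21). If $F$ is a nonempty proper closed subset of a reflexive space, then the points $a\in F$ for which some $c\in E^*\setminus\{0\}$ satisfies

$$(c,b-a)\le o(\|b-a\|),\qquad b\in F,\ b\to a,\tag{2}$$

are dense in the boundary of $F$. Our use of (2) is modelled on the proof of Lau's theorem by Borwein and Fitzpatrick ($^{16}$).

**5.1.** Assume a), and let either $Q$ or all the sets $L(x)$ be bounded. The function $v(a)=\inf_{Q+a}f$ is finite and upper semicontinuous. Put

$$M(a,\eta)=\{x:\rho(x,Q+a)<\eta,\ f(x)<v(a)+\eta\}.$$

Strong well-posedness on $Q+a$ means that $\inf_{\eta>0}\operatorname{diam}M(a,\eta)=0$. Since $M(a',\eta/2)\subset M(a,\eta)$ for $a'$ near $a$, such points $a$ form a $G_\delta$ set. We show that it meets every open ball $U$.

Being semicontinuous, $v$ has a point of continuity $a'\in U$. Let $\mu=v(a')$, and take a bounded minimizing sequence $y^n\in Q+a'$. If $\mu=\inf_Ef$, a weak cluster point of $y^n$ minimizes $f$ on $E$. By Theorem 1, $f$ is then strongly well posed on $E$, and hence on $Q+a'$.

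Let $\mu>\inf_Ef$. By (S), $\{f\le\lambda\}$ is the closure of $\{f<\lambda\}$ for every $\lambda>\inf_Ef$. So a) gives $\rho(y^n,\{f<\mu\})\to0$, and there is $a''\in U$ with $v(a'')<\mu$. Fix $\lambda\in(v(a''),\mu)$. Let $G=\{f<\lambda\}$, and let $F$ be the closure of $G-Q=\{v<\lambda\}$. Then $a''\in F$, while $a'\notin F$ by continuity of $v$ at $a'$. Hence (2) holds at some $a\in U\cap F$ with some $c\ne0$. This point is not interior to $F$, so $v(a)\ge\lambda$.

Consider any sequence $x^n\in G$ with $\rho(x^n,Q+a)\to0$. Such sequences exist because $a\in F$, and they are bounded. Write $x^n=q^n+a^n$ with $q^n\in Q$ and $a^n\to a$, and let $x$ be the weak limit of a subsequence. For $y\in G$ and $0<t<1$, convexity of $G$ gives

$$a^n+t(y-x^n)\in G-Q\subset F.$$

Substitute this point in (2). Letting $n\to\infty$ and then $t\to0$, we obtain $(c,y-x)\le0$. Thus

$$f(x)\le\lambda,\qquad(c,x)\ge\sup_Gc.\tag{3}$$

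A point satisfying (3) cannot lie in the open set $G$, so $f(x)=\lambda$. There is only one such point, since by (S) the midpoint of two of them would lie in $G$. Therefore the whole sequence converges weakly to $x$, and $f(x^n)\to f(x)$. By (K), it converges in norm. In particular, $x\in Q+a$ and $v(a)=\lambda$.

Finally, let $\rho(z^n,Q+a)\to0$ and $\limsup f(z^n)\le\lambda$. This sequence is bounded, and a) gives $\rho(z^n,G)\to0$. So it differs by a null sequence from one of the sequences just considered, and $z^n\to x$. This proves b) and the last assertion of the theorem.

**5.2.** Clearly b) implies c). Suppose that a) fails. Then there is a bounded sequence with $f(x^n)\to\lambda$ and $\rho(x^n,C)\ge2\varepsilon>0$, where $C=\{f\le\lambda\}$. The set $C$ is nonempty, since it contains the weak cluster points of $x^n$. Theorem 1 with $Q=E$ excludes $\lambda=\inf_Ef$. So $C$ contains a closed ball with some center $p$ and radius $r>0$.

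Put $y^n=(1-t)x^n+tp$, where $t\in(0,1)$ is so small that $\|y^n+a-x^n\|\le\varepsilon$ for all $n$ and all $\|a\|\le tr$. Let $Q$ be the closure of $\{y^n\}$. For $\|a\|\le tr$, the set $Q+a$ misses $C$. On the other hand, $y^n+a\in[x^n,\,p+a/t]$, so $f(y^n+a)\le f(x^n)$. The infimum on $Q+a$ therefore equals $\lambda$ and is not attained. Thus c) fails, and Theorem 3 is proved.

**5.3.** In Corollary 3, conditions (S), (W), (K) hold by 4.5, and it remains to check a). Suppose that $x^n$, $\lambda$, $\varepsilon$ and $C$ are as at the beginning of 5.2, and take $p\in C$. The point of $[x^n,p]$ at distance $\varepsilon$ from $x^n$ is the midpoint of a subsegment of length $2\varepsilon$. By (1), the value of $f$ there is at most $f(x^n)-\delta(2\varepsilon)$. For large $n$ this point lies in $C$, a contradiction.

## CITED LITERATURE

[1] E. S. Levitin, B. T. Polyak, *Dokl. Akad. Nauk SSSR*, **168**, No. 5 (1966).

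[2] R. Lucchetti, *Convexity and Well-Posed Problems*, New York, 2006.

[3] B. T. Polyak, *Dokl. Akad. Nauk SSSR*, **166**, No. 2 (1966).

[4] K. Fan, I. Glicksberg, *Duke Math. J.*, **25**, 553 (1958).

[5] R. Lucchetti, F. Patrone, *J. Math. Anal. Appl.*, **88**, 204 (1982).

[6] N. M. Nam, J. Sharkansky, arXiv:2409.17450 (2024).

[7] J. M. Borwein, A. S. Lewis, *SIAM J. Optim.*, **4**, 146 (1994).

[8] J. Saint Raymond, *Mediterr. J. Math.*, **10**, 927 (2013); P. Pérez-Aros, L. Thibault, *J. Convex Anal.*, **26**, 739 (2019).

[9] S. B. Stechkin, *Rev. Math. Pures Appl.*, **8**, 5 (1963); K.-S. Lau, *Indiana Univ. Math. J.*, **27**, 791 (1978).

[10] G. E. Ivanov, *J. Convex Anal.*, **20**, 501 (2013).

[11] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Harlow, 1993.

[12] E. Odell, Th. Schlumprecht, *J. Amer. Math. Soc.*, **11**, 175 (1998).

[13] A. Brøndsted, R. T. Rockafellar, *Proc. Amer. Math. Soc.*, **16**, 605 (1965).

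[14] R. C. James, *Israel J. Math.*, **2**, 101 (1964).

[15] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Berlin, 2006.

[16] J. M. Borwein, S. Fitzpatrick, *Canad. J. Math.*, **41**, 702 (1989).
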